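\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Bowl-shaped losses and improved estimation of the scale parameter
and the entropy in scale mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kourouklis (2026) proved that Kubokawa's conditions yield improved estimators of
the scale parameter of a scale mixture model when the loss $L(t)$ is convex in $t$
or in $\ln t$, and asked whether a bowl-shaped loss suffices. We show that the
answer is governed by the averaged loss $\bar L(t)=EL(tR)$, where $R$ is the random
scaling factor. Under the customary monotone likelihood ratio assumptions, the
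conditions yield improvement whenever $\bar L$ is bowl-shaped. This covers
bowl-shaped losses in the multivariate $t$, Lomax, slash and double exponential
models. Conversely, subject to mild regularity, if $\bar L$ is not bowl-shaped then
the conditions are insufficient in some model. They can be insufficient even for a
two-component mixture of exponential distributions. Nevertheless, in every scale
mixture of normal or exponential distributions, the usual estimator is dominated by
a Stein-type estimator, whatever the bowl-shaped loss. The results carry over to
the entropy.
\end{abstract}
{\footnotesize\noindent{\bf Keywords:} decision theory, bowl-shaped loss,
inadmissibility, Stein-type estimator, Kubokawa's approach, single crossing,
scale mixture model}

\section{Introduction}

\citet{Stein} discovered that the best equivariant estimator of a normal variance
can be improved by using the sample mean. For independent data, it was soon
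understood that this does not depend on the convexity of the loss. \citet{Brown} and
\citet{BZ} worked with bowl-shaped losses, as did \citet{Brewster} for the
exponential distribution. \citet{Kubokawa} then gave two simple conditions which,
for such losses, cover both the Stein-type and the Brewster and Zidek-type
estimators.

We study dependent data of the following form. A positive random variable $R$ has a
known distribution. Given $R=r$, the statistics $S>0$ and $X$ are independent, and
\begin{equation}\label{model}
V=S/(r\sigma)\ \text{has density}\ g(v),\qquad
X/(r\sigma)\ \text{has density}\ h(x;\lambda_r).
\end{equation}
Here $\sigma>0$ is to be estimated, and $\lambda_r$ depends on $r$, on $\sigma$ and
on an unknown location $\mu$. This is the model of \citet{K}, whose decreasing
function $\rho(\tau)$ of the mixing parameter is our $R$. A constant $R$ gives
Kubokawa's setting, the degenerate model. The leading non-degenerate examples are
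the scale mixtures of normal and of exponential distributions.

For such mixtures, \citet{PK} obtained improved estimators under the quadratic and
entropy losses, and \citet{MS} found generalized Bayes improvements under the
entropy loss. Further results for specific losses are given by \citet{PKP},
\citet{MP} and \citet{BP}, the last two for ordered scales. The most general
result known to us is Theorem 2.1 of \citet{K}, which extends Kubokawa's conditions
to \eqref{model} for all losses $L(t)$ convex in $t$ or in $\ln t$. Its proof rests
on the covariance inequality and excludes, for instance, every bounded loss. In his
Remark 2.1, Kourouklis asks whether convexity can be weakened to bowl shape.

Our aim is to settle this question. The relevant object is the \emph{averaged loss}
$\bar L(t)=EL(tR)$. Theorem \ref{main} shows that Kubokawa's conditions yield
improvement when $L$ and $\bar L$ are bowl-shaped. It contains the theorems of
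Kourouklis and Kubokawa. It also reduces the mixture problem to the degenerate one
without the functional equation on $L'$ that \citet{K} needs for this purpose. The
main new step is Lemma \ref{stair}, which replaces the covariance inequality. By
Proposition \ref{suff}, no restriction on the bowl-shaped loss remains if $\ln R$
has a log-concave density, as it does in every named family in \citet{K}.
Theorem \ref{conv} is a converse: under mild regularity, no weaker assumption on the
pair $(L,R)$ works for all models.

Section 3 treats normal and exponential mixtures with no assumption on the shape of
$\bar L$. Theorem \ref{all} gives a class of improved estimators. It shows that the
usual estimator is inadmissible for every mixing distribution and every bowl-shaped
loss satisfying the regularity assumptions of Section 2. Example \ref{counter} shows
that Kubokawa's conditions alone are not enough in this generality. Section 4
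transfers the results to the entropy.

\section{Estimation of the scale parameter in scale mixture models}

An estimator $\delta$ incurs the loss $L(\delta/\sigma)$. Throughout, $L$ is
nonconstant, locally absolutely continuous, nonincreasing on $(0,1]$ and
nondecreasing on $[1,\infty)$, with $L(1)=0$. Put $\psi(t)=tL'(t)$, with
$\psi(t)=0$ where the derivative does not exist. Note that $S/\sigma=RV$, with $R$
and $V$ independent. We assume that $L(cR)$, $\psi(cR)$, $L(cRV)$ and $\psi(cRV)$
are integrable for every $c>0$, and that $EL(cRV)$ attains its minimum at some
$c_0>0$. The usual estimator is $\delta_0=c_0S$. Set
\[
\bar L(t)=EL(tR),\qquad \bar\psi(t)=E\psi(tR).
\]
Since $\int_a^b|\psi(tr)|\,dt/t\le L(ar)+L(br)$, Fubini's theorem shows that
$\bar L$ is locally absolutely continuous and $t\bar L'(t)=\bar\psi(t)$ a.e. We call
$\bar L$ bowl-shaped if it is nonincreasing on $(0,t_0)$ and nondecreasing on
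$(t_0,\infty)$ for some $t_0\in[0,\infty]$.

Let $H(x;\lambda)=\int_0^xh(u;\lambda)\,du$. For a reference value $\lambda_0$,
$H(x)=H(x;\lambda_0)$ is assumed to be a positive distribution function on
$(0,\infty)$. We use the two conditions of \citet{K}.
\begin{description}
\item[(B1)] $H(x;\lambda)/H(x)$ is nondecreasing in $x>0$.
\item[(B2)] $H(x;\lambda_r)$ is nondecreasing in $r$ on the range of $R$.
\end{description}
We also need \emph{one} of the following.
\begin{description}
\item[(C1)] $g(e^x)$ and $H(e^x)$ are log-concave functions of $x$.
\item[(C2)] $t^{-\alpha}\psi(t)$ is nondecreasing for some real $\alpha$.
\item[(C3)] $R$ is constant.
\end{description}
Condition (C1) involves neither $L$ nor $R$. It follows from the monotone likelihood
ratio conditions (A1) and (A2) of \citet{K}, and holds in the normal and exponential
cases. Convexity in $t$ and in $\ln t$ give (C2) with $\alpha=1$ and $\alpha=0$.

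With $W=X/S$, the competitors of $\delta_0$ are
\[
\delta_\varphi=\begin{cases}\varphi(W)S&\text{if }W>0,\\
\delta_0&\text{otherwise,}\end{cases}
\]
where $\varphi$ is positive and continuous on $(0,\infty)$. Let $RD$ be the risk of
$\delta_0$ minus that of $\delta_\varphi$. We say that $\delta_\varphi$ improves on
$\delta_0$ if $RD\ge0$ for all parameter values. Write
\begin{align*}
A(w,c)&=E\{\psi(cRV)H(wV;\lambda_R)\},\\
D(w,c)&=E\{\psi(cRV)H(wV)\}=\int_0^\infty\bar\psi(cv)g(v)H(wv)\,dv.
\end{align*}
In this notation, the conditions of Theorem 2.1 of \citet{K} are:
\begin{description}
\item[(a)] $\varphi$ is nondecreasing and $\lim_{w\to\infty}\varphi(w)=c_0$;
\item[(b)] $D(w,\varphi(w))\ge0$ for $w>0$.
\end{description}
We start with a form of Kubokawa's integral expression for the risk difference.

\begin{lem}\label{ierd}
Assume (a). For $\varphi(0+)<c<c_0$ let $w_c=\min\{w:\varphi(w)=c\}$. Then
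\[
RD=\int_{\varphi(0+)}^{c_0}A(w_c,c)\,\frac{dc}{c}.
\]
\end{lem}
\begin{proof}
For $w>0$, $\varphi(w)<c$ if and only if $w<w_c$. Hence the difference of the two
losses is $\int_{\varphi(0+)}^{c_0}\psi(cRV)I(0<W<w_c)\,dc/c$. The positive part of
the integrand has integral at most $L(c_0RV)$, so Fubini's theorem applies. Finally,
$P(0<W<w\mid R,V)=H(wV;\lambda_R)$.
\end{proof}

Call a function $k$ on a set $\mathcal R\subset(0,\infty)$ \emph{upcrossing} if there
are no $r<r'$ with $k(r)>0>k(r')$. Call $B\subset\mathcal R$ an \emph{upper set} if
it contains, with each of its points, all larger points of $\mathcal R$. If $k$ is
upcrossing and $Q$-integrable, and $B'\subset B\subset B''$ are upper sets, then
\begin{equation}\label{qc}
\int_Bk\,dQ\ge\min\Big\{\int_{B'}k\,dQ,\ \int_{B''}k\,dQ\Big\}.
\end{equation}
Indeed, otherwise $k$ would be positive at a point of $B''\setminus B$ and negative
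at a point of $B\setminus B'$, and the first point lies below the second. Part (i)
of the next lemma is the classical variation diminishing property \citep{Karlin}.

\begin{lem}\label{vd}
Let $P$ be a measure on $(0,\infty)$. The function $r\mapsto\int\psi(rv)\,dP(v)$ is
upcrossing on the set where the integral converges absolutely, if either (i) $P$ has
a density $f$ with $f(e^x)$ log-concave, or (ii) (C2) holds.
\end{lem}
\begin{proof}
(i) With $\pi(x)=e^xf(e^x)$, the function equals $\int\psi(e^z)\pi(z-\ln r)\,dz$.
For $r_1<r_2$ write its values as $P_i-N_i$, where $P_i\ge0$ is the integral over
$z>0$ and $-N_i\le0$ the integral over $z<0$. For $z<0<z'$, log-concavity gives
\[
\pi(z-\ln r_1)\pi(z'-\ln r_2)\ge\pi(z-\ln r_2)\pi(z'-\ln r_1).
\]
Hence $N_1P_2\ge N_2P_1$, so $P_1>N_1$ and $N_2>P_2$ cannot both hold.

(ii) The function becomes nondecreasing after multiplication by $r^{-\alpha}$.
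\end{proof}

Sums of upcrossing functions need not be upcrossing; see \citet{QS} for a study of
this issue. The next lemma avoids the difficulty. It reduces weights that increase in
two variables to weights that depend on the first only, and it allows an arbitrary
distribution for the second.

\begin{lem}\label{stair}
Let $P$ be a finite absolutely continuous measure on $(0,\infty)$, let $Q$ be a
probability measure on $\mathcal R$, and let $k(v,r)$ be $P\times Q$-integrable.
Assume that $k_I(r)=\int_Ik(v,r)\,dP(v)$ is finite and upcrossing on $\mathcal R$ for
every interval $I$, and that $\int k_{(a,\infty)}\,dQ\ge0$ for every $a\ge0$. Then
\[
\iint kq\,dP\,dQ\ge0
\]
for every $q(v,r)\ge0$ which is nondecreasing in each argument and such that $kq$ is
integrable.
\end{lem}
\begin{proof}
Since $q=\int_0^\infty I(q>s)\,ds$, we may assume that $q$ is an indicator. Let
$q_N(v,r)$ be $0$ for $v\le1/N$, be $q(j/N,r)$ for $j/N<v\le(j+1)/N$ and
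$1\le j<N^2$, and be $q(N,r)$ for $v>N$. For each $r$, $q_N(v,r)\to q(v,r)$ except
for at most one $v$. By dominated convergence it suffices to treat $q_N$. Thus, with
$M(I,B)=\int_Bk_I\,dQ$, we have to prove that
\[
\Sigma=\sum_{j=1}^lM(I_j,B_j)\ge0,
\]
where $I_1,\dots,I_l$ are consecutive intervals partitioning $(0,\infty)$ and
$B_1\subset\dots\subset B_l$ are upper sets of $\mathcal R$.

Join neighboring intervals that carry the same set, so that the $B_j$ are distinct.
Put $B_0=\emptyset$ and $B_{l+1}=\mathcal R$. Suppose that some $B_j$ is neither
$\emptyset$ nor $\mathcal R$. By \eqref{qc}, applied to $k_{I_j}$, we can replace it
by $B_{j-1}$ or by $B_{j+1}$ without increasing $\Sigma$. The sets stay nested, and
the number of distinct sets other than $\emptyset$ and $\mathcal R$ drops by one. The
union of two neighboring intervals is again an interval, so the step can be repeated.
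It ends when every set is $\emptyset$ or $\mathcal R$. The sum is then $0$ or
$M((a,\infty),\mathcal R)$ for some $a\ge0$, and so it is nonnegative.
\end{proof}

\begin{thm}\label{main}
Assume (B1), (B2) and one of (C1), (C2), (C3). If $\bar L$ is bowl-shaped and
$\varphi$ satisfies (a) and (b), then $\delta_\varphi$ improves on $\delta_0$. For
arbitrary $\bar L$, the same conclusion holds with (b) replaced by
\begin{equation}\label{tail}
\int_a^\infty\bar\psi(\varphi(w)v)g(v)H(wv)\,dv\ge0\quad\text{for all }a\ge0.
\end{equation}
Conditions (b) and \eqref{tail} are needed only where $\varphi(w)<c_0$.
\end{thm}
\begin{proof}
If $\bar L$ is bowl-shaped, the integrand in \eqref{tail} is a.e. equal to an
upcrossing function, so (b) implies \eqref{tail} by \eqref{qc}. Assume
\eqref{tail}, and fix $w$ with $c=\varphi(w)<c_0$. We apply Lemma \ref{stair}, with
$Q$ the distribution of $R$ and
\[
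dP(v)=g(v)H(wv)\,dv,\qquad k(v,r)=\psi(crv),\qquad
q(v,r)=\frac{H(wv;\lambda_r)}{H(wv)}.
\]
Let $\mathcal R$ consist of the $r$ in the range of $R$ with $E|\psi(crV)|<\infty$.
This set has probability one. The function $q$ is nondecreasing in each argument by
(B1) and (B2). Each $k_I$ is upcrossing. Under (C1) this follows from
Lemma \ref{vd}(i), because log-concavity is preserved by products and by restriction
to an interval. Under (C2) it follows from Lemma \ref{vd}(ii), and under (C3) it is
trivial. The remaining hypothesis is \eqref{tail}. We conclude that
$A(w,c)=\iint kq\,dP\,dQ\ge0$, and Lemma \ref{ierd} completes the proof.
\end{proof}

The hypothesis on $\bar L$ is easy to check. Parts (ii) and (iii) below are versions
of the unimodality theorems of \citet{Ibragimov} and \citet{Anderson}.

\begin{prop}\label{suff}
$\bar L$ is bowl-shaped in each of the following cases:
\begin{description}
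\item[(i)] (C2) or (C3) holds;
\item[(ii)] $\ln R$ has a log-concave density;
\item[(iii)] $L(t)=L(1/t)$, and $\ln R$ has a unimodal density symmetric about some
$z_0$.
\end{description}
\end{prop}
\begin{proof}
The case (C3) is trivial. Under (C2) or (ii), $\bar\psi$ is upcrossing by
Lemma \ref{vd}, with $P$ the distribution of $R$. Under (iii),
$\bar L(e^z)=\int_0^\infty P(|z+\ln R|>u)\psi(e^u)\,du$, and each of these
probabilities is a nondecreasing function of $|z+z_0|$.
\end{proof}

By part (i), Theorem \ref{main} includes Theorem 2.1 of \citet{K} and the scale
theorem of \citet{Kubokawa}.

\begin{rem}[\textbf{reduction to the degenerate model}]
Conditions (a) and (b) are exactly Kubokawa's conditions for the degenerate model
under the loss $\bar L$. So, under the hypotheses of Theorem \ref{main} with $\bar L$
bowl-shaped, every estimator that meets his conditions for $\bar L$ improves on
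$\delta_0$ in the mixture model under $L$. The reduction in Theorem 2.5 of \citet{K}
assumes, besides convexity, Iliopoulos' equation
$L'(xy)=l_1(x)L'(y)+l_2(y)L'(x)$. If $E\{RL'(t_0R)\}=0$, this equation gives
$\bar L'(t_0t)=E\{Rl_1(t_0R)\}L'(t)$. It therefore describes a special case, in which
$\bar L(t_0t)$ is an affine function of $L(t)$.
\end{rem}

\begin{rem}
Kourouklis suggests proving that a certain ratio of integrals is nondecreasing in
$y$. That ratio equals $E\{q(V,R)\mid RV=y\}$, where $V$ is given the density
proportional to $g(v)H(wv)$. Under (C1) and (ii), its monotonicity follows from the
theorem of \citet{Efron}, which gives a second proof in that case. Lemma \ref{stair}
is what allows us to dispense with log-concavity of $\ln R$.
\end{rem}

\begin{exam}[\textbf{the standard mixing distributions}]\label{standard}
The logarithm of a gamma, uniform, lognormal or generalized inverse Gaussian variable
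has a log-concave density. Hence Proposition \ref{suff}(ii) applies when $R$ is a
multiple of a nonzero power of such a variable. Conditions (B1), (B2) and (C1) hold
for normal and exponential mixtures \citep[Examples 2.1 and 2.2]{K}. Thus (a) and (b)
yield improvement under \emph{every} bowl-shaped loss for the multivariate $t$,
Pearson type VII, double exponential, slash, Lomax and modified Lomax distributions.
\end{exam}

We next show that the hypothesis on $\bar L$ cannot be weakened. Put
$\ell(z)=\bar L(e^z)$. Call $\bar L$ \emph{regular} if $\ell$ is continuously
differentiable and there is a point $z_*$ such that
$\inf_{|z-z_*|\ge\epsilon}\ell(z)>\ell(z_*)$ for all $\epsilon>0$, and
$(z-z_*)\ell'(z)>0$ in a punctured neighborhood of $z_*$.

\begin{thm}\label{conv}
Fix $L$ and the distribution of $R$, and let $\bar L$ be regular. Then (a) and (b)
imply improvement in every model \eqref{model} satisfying (B1), (B2) and (C1) if and
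only if $\bar L$ is bowl-shaped.
\end{thm}
\begin{proof}
Sufficiency is Theorem \ref{main}. Suppose that $\bar L$ is not bowl-shaped.
Rescaling $R$, we may take $z_*=0$. There is then $z'$ with $z'\ell'(z')<0$. Put
$d=|z'|$.

We first choose $g$. Let $\pi_N$ be the density proportional to
$e^{-N|x|}I(|x|\le d)$. As $N\to\infty$, $\int\ell(x)\pi_N(x)\,dx\to\ell(0)$, while
for $|z|\ge2\epsilon$,
\[
\int\ell(z+x)\pi_N(x)\,dx\ge
\inf_{|u|\ge\epsilon}\ell(u)\int_{-\epsilon}^{\epsilon}\pi_N(x)\,dx .
\]
So for large $N$ the left side has a minimizer $z_N$ on the real line, and $z_N\to0$.
Set $f(x)=\ell'(z_N+x)\pi_N(x)$ and $K(x)=\int_x^df(u)\,du$. Then $K(-d)=K(d)=0$. For
large $N$ we claim that
\begin{equation}\label{Kprop}
\int_{-d}^dK(x)\,dx>0,\qquad K(x_0)<0\ \text{ for some }x_0\in(-d,d).
\end{equation}
The integral equals $\int(z_N+x)f(x)\,dx$. Take $\epsilon<d/3$ such that
$z\ell'(z)>0$ for $0<|z|\le4\epsilon$, and let $|z_N|\le\epsilon/2$. The integrand is
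nonnegative for $|x|\le3\epsilon$. Up to the normalizing constant of $\pi_N$, the
interval $[\epsilon,2\epsilon]$ contributes at least $C_1e^{-2N\epsilon}$, and the
set $|x|>3\epsilon$ at least $-C_2e^{-3N\epsilon}$, with $C_1,C_2>0$ free of $N$.
This proves the first claim. For the second, $f<0$ near $d$ if $z'>0$, and $f>0$ near
$-d$ if $z'<0$. In either case $K<0$ near that endpoint. Fix such an $N$, give
$\ln V$ the density $\pi_N$, and take $c_0=e^{z_N}$.

Next let $H(x)=x^\beta/(1+x^\beta)$ with $\beta>0$, so that (C1) holds. Integration
by parts gives
\[
D(w,c_0)=\int_{-d}^df(x)H(we^x)\,dx=\int_{-d}^dK(x)\,\partial_xH(we^x)\,dx.
\]
The logarithmic derivative in $x$ of the positive function $\partial_xH(we^x)$ is
$\beta(1-2H(we^x))$. On $[-d,d]$ this function therefore stays within a factor
$e^{\beta d}$ of its value at $0$. By \eqref{Kprop}, we can fix $\beta$ so small that
$D(w,c_0)>0$ for all $w>0$ and $\int K(x)e^{\beta x}dx>0$. The function
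$D(w,c)/H(w)$ extends continuously to $w=0$, with value
$\beta\int K(x)e^{\beta x}dx$ at $(0,c_0)$.

Since $K(x_0)<0$, we have $\int_{x_0}^df(x)H(w_1e^x)\,dx<0$ for some large $w_1$.
Choose a Lipschitz function $q$, rising monotonically from $0$ to $1$, so close to
the indicator of $(w_1e^{x_0},\infty)$ that
$\int f(x)H(w_1e^x)q(w_1e^x)\,dx<0$. Define the absolutely continuous distribution
function $H(x;\lambda_1)=H(x)q(x)$. For all $r$, let $\lambda_r=\lambda_0$ if $\mu=0$
and $\lambda_r=\lambda_1$ otherwise. Then (B1) and (B2) hold, and $A(w_1,c_0)<0$ for
$\mu\ne0$.

By continuity and compactness, there is $s\in(0,c_0)$ such that $D>0$ on
$(0,w_1+s]\times[c_0-s,c_0]$ and, for $\mu\neq0$, $A<0$ on
$[w_1,w_1+s]\times[c_0-s,c_0]$. The function
\[
\varphi(w)=c_0-s+\min\{(w-w_1)^+,s\}
\]
satisfies (a) and (b), and Lemma \ref{ierd} gives $RD<0$ for $\mu\ne0$.
\end{proof}

\begin{exam}[\textbf{a strictly bowl-shaped loss for which the conditions fail}]
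Let $L(t)=1-e^{-(\ln t)^2}$, and let $R$ equal $1$ or $e^{10}$ with probabilities
$2/3$ and $1/3$. Then $\ell(z)=1-\frac23e^{-z^2}-\frac13e^{-(z+10)^2}$. This function
is strictly convex for $|z|\le1/2$, exceeds $0.4$ for $|z|\ge1/2$, and has
$\ell(0)<1/3$. Hence $\bar L$ is regular. It is not bowl-shaped, because $\ell(-5)$
exceeds both $\ell(-10)$ and $\ell(0)$. So convexity cannot simply be replaced by
strict bowl shape in Theorem 2.1 of \citet{K}.
\end{exam}

\section{Estimation of the scale parameter in arbitrary mixtures of normal and
exponential distributions}

In this section nothing is assumed about the shape of $\bar L$. We consider two
models.

In the \emph{normal model}, $V\sim\chi^2_n$ and $X=\|T\|^2$, where
$T\sim N_p(\mu,r\sigma I)$ given $R=r$. Here $H(\cdot;\lambda)$ is the
$\chi^2_p(\lambda)$ distribution function, and we put $\theta=\|\mu\|^2/\sigma$.

In the \emph{exponential model}, given $R=r$, the observations $X_1,\dots,X_n$,
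$n\ge2$, are independent exponential variables with location $\mu$ and scale
$r\sigma$. We take $S=\sum(X_i-X_{(1)})$ and $X=nX_{(1)}$. Then $V$ is gamma with
shape $n-1$, $h(x;\lambda)=e^{\lambda-x}I(x>\lambda)$, and we put
$\theta=n\mu/\sigma$.

In both models $\lambda_r=\theta/r$, $\lambda_0=0$, and (B1), (B2), (C1) hold. Let
$U$ have distribution function $H$ and be independent of $(R,V)$. Define
\[
J(c)=E\psi\big(cR(V+U)\big)=c\,\frac{d}{dc}EL\big(cR(V+U)\big).
\]
Thus $J$ has the sign of the slope of the risk of $c(S+X)$ at $\mu=0$. The variables
$U$ and $V$ are gamma with a common scale, so $W_0=U/V$ is independent of $(R,V+U)$.
Hence, for bounded $f$,
\begin{equation}\label{indep}
E\{\psi(cRV)f(W_0)\}=E\big\{J\big(c/(1+W_0)\big)f(W_0)\big\}.
\end{equation}

\begin{lem}\label{c1}
In the exponential model, and in the normal model with $p\le2$, there is
$c_1\in(0,c_0)$ such that $J>0$ on $(c_1,c_0)$.
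\end{lem}
\begin{proof}
The variables $V$ and $V+U$ are gamma with a common scale $\beta$ and shapes $a$ and
$a+\gamma$, where $\gamma\in\{1/2,1\}$. Put $y=1/(\beta c)$, $y_0=1/(\beta c_0)$,
$m_0=EL(c_0RV)$ and, for $s\ge0$,
\[
\Lambda_s(y)=\int_0^\infty(\bar L(t)-m_0)\,t^{a+s-1}e^{-ty}\,dt.
\]
By our integrability assumptions these transforms, and the corresponding ones of
$\bar\psi$, converge absolutely and are analytic for $y>0$. In particular $J$ is
finite and continuous. We have $\Lambda_s'=-\Lambda_{s+1}$ and
\[
EL(cRV)-m_0=\frac{y^a\Lambda_0(y)}{\Gamma(a)},\qquad
EL(cR(V+U))-m_0=\frac{y^{a+\gamma}\Lambda_\gamma(y)}{\Gamma(a+\gamma)}.
\]
So $\Lambda_0\ge0$, $\Lambda_0(y_0)=\Lambda_0'(y_0)=0$, and $J(c)$ has the sign of
\begin{equation}\label{sign}
y\Lambda_{\gamma+1}(y)-(a+\gamma)\Lambda_\gamma(y).
\end{equation}

The function $\Lambda_0$ is not identically zero. Otherwise $\bar L\equiv m_0$.
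Letting $t\to0$ and $t\to\infty$ would then give $L(0+)=L(\infty)=m_0$, so that
$L\le m_0$ and $m_0>0$. But $L(1)=0$ would force $\bar L(t)<m_0$ whenever $1/t$ is in
the support of $R$, a contradiction.

Let $\gamma=1$. Near $y_0$, $\Lambda_0(y)=C(y-y_0)^{2j}+\cdots$ with $C>0$ and
$j\ge1$. Then \eqref{sign} equals $y\Lambda_0''(y)+(a+1)\Lambda_0'(y)$, which is
positive in a punctured neighborhood of $y_0$.

Let $\gamma=1/2$. We use the standard formulas of fractional differentiation,
\[
t^{1/2}=C_1\int_0^\infty\frac{1-e^{-tx}}{x^{3/2}}\,dx,\qquad
t^{3/2}=C_2\int_0^\infty\frac{e^{-tx}-1+tx}{x^{5/2}}\,dx,
\]
where $C_1,C_2>0$ and the integrands are nonnegative. Since
$\Lambda_0(y_0)=\Lambda_0'(y_0)=0$, Fubini's theorem gives
\begin{align*}
\Lambda_{1/2}(y_0)&=-C_1\int_0^\infty\Lambda_0(y_0+x)x^{-3/2}\,dx<0,\\
\Lambda_{3/2}(y_0)&=C_2\int_0^\infty\Lambda_0(y_0+x)x^{-5/2}\,dx>0.
\end{align*}
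So \eqref{sign} is positive in a neighborhood of $y_0$.
\end{proof}

\begin{thm}\label{all}
Let the distribution of $R$ be arbitrary. Put $\kappa=1$ in the exponential model and
$\kappa=6$ in the normal model. Let $0<c_1<c_0$ and $J>0$ on $(c_1,c_0)$. If
$\varphi$ satisfies (a) and
\[
\varphi(w)\ge\min\{c_0,\,c_1(1+\kappa w)\},\qquad w>0,
\]
then $\delta_\varphi$ improves on $\delta_0$, and does so strictly at $\mu=0$ unless
$\varphi\equiv c_0$. Moreover, $\delta_0$ is always inadmissible, in the exponential
model and in the normal model for every $p\ge1$.
\end{thm}
\begin{proof}
The last assertion follows from the first and Lemma \ref{c1}. If $p>2$, we apply them
to the first two coordinates of $T$.

Fix $c\in(\varphi(0+),c_0)$ and $w=w_c$. By Lemma \ref{ierd} it suffices to show that
$A(w,c)\ge0$, strictly if $\mu=0$. We have $c_1(1+\kappa w)\le c<c_0$, so
$J(c/(1+u))>0$ for $0<u<\kappa w$. By \eqref{indep},
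\begin{equation}\label{P1}
E\{\psi(cRV)f(W_0)\}\ge0
\end{equation}
for every bounded $f\ge0$ vanishing on $(\kappa w,\infty)$. Taking for $f$ the
indicator of $(0,w)$ gives, strictly, $D(w,c)>0$, which settles the case $\mu=0$.
Further, $r\mapsto E\{\psi(crV)H(wV)\}$ is upcrossing by Lemma \ref{vd}(i). By
\eqref{qc}, its integral with respect to the distribution of $R$ is nonnegative over
every upper set. Therefore
\begin{equation}\label{P2}
E\{\psi(cRV)H(wV)\omega(R)\}\ge0
\end{equation}
for every bounded nondecreasing $\omega\ge0$. We shall bound $A(w,c)$ below by one of
these two expressions. Put $b=c\theta$.

If $b\ge0$, then $\theta/r\le bv$ when $crv>1$, and $\theta/r\ge bv$ when $crv<1$.
Since $H(x;\lambda)$ is nonincreasing in $\lambda\ge0$, it follows that
$\psi(crv)\{H(wv;\theta/r)-H(wv;bv)\}\ge0$. Hence
\begin{equation}\label{freeze}
A(w,c)\ge E\{\psi(cRV)H(wV;bV)\}.
\end{equation}

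Consider the exponential model. If $b\ge0$, then $H(wv;bv)=P(U/v\le w-b)$, and
\eqref{freeze} and \eqref{P1} give $A(w,c)\ge0$. If $b<0$, then
$H(wv;\theta/r)=e^{\theta/r}H(wv)$, and \eqref{P2} applies with
$\omega(r)=e^{\theta/r}$.

Now consider the normal model with $b>0$. Let $\Theta$ be uniform on the unit sphere
of $\mathbb R^p$ and let $e_1$ be the first coordinate vector. Writing a standard
normal vector as $\sqrt U\,\Theta$, we get $H(wv;bv)=Ef(U/v)$, where
\[
f(u)=P\big(\|\sqrt u\,\Theta-\sqrt b\,e_1\|^2\le w\big)
=P\Big(\Theta_1\ge\frac{u+b-w}{2\sqrt{ub}}\Big).
\]
This function vanishes for $u>(\sqrt w+\sqrt b)^2$. If $b\le2w$, it therefore
vanishes for $u>6w$, and \eqref{freeze} and \eqref{P1} give $A(w,c)\ge0$.

Let $b>2w$. Then $f$ is nondecreasing on $(0,b-w]$, hence on $(0,w]$. We claim that
\begin{equation}\label{ratio}
\frac{H(wv;bv)}{H(wv)}
=\frac{\int_0^wf(u)u^{p/2-1}e^{-uv/2}du}{\int_0^wu^{p/2-1}e^{-uv/2}du}
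+\frac{\int_w^\infty f(u)u^{p/2-1}e^{(w-u)v/2}du}{\int_0^wu^{p/2-1}e^{(w-u)v/2}du}
\end{equation}
is nonincreasing in $v$. The first term is the mean of a nondecreasing function under
a distribution that decreases stochastically in $v$. In the second, the numerator
decreases and the denominator increases. This proves the claim. Let
$q(v,r)=H(wv;\theta/r)/H(wv)\le1$ and $\omega(r)=q(1/(cr),r)$. Then $\omega(r)$ is the
value of \eqref{ratio} at $v=1/(cr)$, so $\omega$ is nondecreasing. By (B1),
$\psi(crv)\{q(v,r)-\omega(r)\}\ge0$. Thus $A(w,c)$ is at least the left side of
\eqref{P2}, and the proof is complete.
\end{proof}

\begin{rem}
In the exponential model, the boundary estimator has the familiar Stein form
$\min\{c_0S,c_1(S+X)\}$ for $X>0$. The same estimator is available in the normal
model when $\bar L$ is bowl-shaped, because \eqref{indep} gives (b) where
$\varphi(w)<c_0$, and Theorem \ref{main} applies. We do not claim that $\kappa=6$ is
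the best constant for general $\bar L$.
\end{rem}

The model in the proof of Theorem \ref{conv} was built for that purpose. We now show
that (a) and (b) can also be insufficient in the exponential model, even when $c_0$
is the only stationary point of $EL(cRV)$.

\begin{exam}[\textbf{failure of (a) and (b) in a two-component exponential mixture}]
\label{counter}
Let $\nu=8e^{-10}$, $\varepsilon=e^{-70}$ and $F(s)=e^{-s}+\varepsilon Me^{-s/M}$,
where $M>1$. For a finite signed measure $\chi$ on $[0,10/9]$, put
\begin{align*}
\eta(y)&=-\int F(ty)\,d\chi(t),\\
\Delta(y,z)&=\int\big\{F(ty)-F\big(ty+(tz-10)^+\big)\big\}\,d\chi(t).
\end{align*}
Note that $\Delta(y,9)=0$. We claim that one can choose $M$, $Z>16$ and $\chi$, with a
continuous density $\chi(t)$ that has compact support in $(0,10/9)$ and satisfies
$(t-1)\chi(t)\ge0$, so that:
\begin{description}
\item[(i)] $\eta<0$ on $(0,y_0)$ and $\eta>0$ on $(y_0,\infty)$, for some
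$y_0\in(0,40)$;
\item[(ii)] $\eta(y+Z)>\eta(y)$ for $0\le y\le80$;
\item[(iii)] $\eta(y+z)>\eta(y)$ for $79.9\le y\le83$ and $9\le z\le Z$;
\item[(iv)] $\eta'>0$ on $[83,92]$;
\item[(v)] $\Delta(y,16)<0$ for $79.9\le y\le80$.
\end{description}
First let $\chi$ have masses $1$, $-\nu$ and $-(1-\nu)\varepsilon M/F(0)$ at $1$,
$3/4$ and $0$. Then
\[
\eta(y)=\nu e^{-3y/4}-e^{-y}
+\varepsilon M\big\{(1-e^{-y/M})-\nu(1-e^{-3y/(4M)})\big\},
\]
so $\eta(0)<0$ and $\eta>0$ on $[40,\infty)$. As $M\to\infty$, the functions $\eta$,
$\eta'$ and $\Delta$ converge uniformly on compact sets, and the limit of $\eta$ is
\[
\eta_\infty(y)=8\varepsilon e^{-3(y-80)/4}-e^{-y}+\varepsilon(1-3\nu/4)y.
\]
We have $(e^y\eta_\infty(y))'>0$. Also $\eta_\infty(y)\to\infty$, so (ii) holds in the
limit for some $Z>16$. Properties (iii), (iv) and (v) hold in the limit because,
respectively,
\[
9(1-\nu)>8e^{0.075},\qquad 1-\nu>6e^{-9/4},\qquad e^{-9}+6<8(1-e^{-2}).
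\]
Fix $M$ so large that (ii)--(v) hold and $(e^y\eta(y))'>0$ on $[0,40]$. Now replace
each atom by a narrow continuous bump just to its right. Strict inequalities on
compact sets persist. Moreover $\eta(y)\ge\nu F(4y/5)-F(y)$, which is positive for all
large $y$, independently of the bumps. So (i) holds as well, and the claim is proved.

Let $m=n-1$, and define $L$ by $\psi(t)=t^{1-m}\chi(t)$. This loss is bounded,
continuously differentiable and bowl-shaped. Let $R$ take the values $1$ and $M$, with
probabilities in the ratio $1:\varepsilon M^{m+1}$. Then
$E\{R^{-m}e^{-s/R}\}/\Gamma(m)=CF(s)$ for some $C>0$. Put $y=1/c$ and $\theta=10$.
The substitution $RV=ty$ gives
\begin{gather*}
E\psi(cRV)=-Cy^m\eta(y),\qquad D(w,c)=Cy^m\{\eta(y+wy)-\eta(y)\},\\
A(w,c)=Cy^m\Delta(y,wy).
\end{gather*}
By (i), $c_0=1/y_0$. Let $\varphi$ be the continuous function that equals
\[
\frac w9\ \text{on}\ \Big[\frac9{83},\frac9{80}\Big],\qquad
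\frac w{16}\ \text{on}\ \Big[\frac{16}{80},\frac{16}{79.9}\Big],\qquad
\frac wZ\ \text{on}\ \Big[\frac Z{79.9},\frac Z{y_0}\Big],
\]
and is constant on each of the four remaining intervals. It satisfies (a). It
satisfies (b) by (iv) for $w\le9/83$, by (iii) for $9/83\le w\le Z/79.9$, by (ii) for
$Z/79.9\le w\le Z/y_0$, and by (i) for larger $w$. However, Lemma \ref{ierd} gives
\[
RD=C\int_{y_0}^{79.9}y^{m-1}\Delta(y,Z)\,dy
+C\int_{79.9}^{80}y^{m-1}\Delta(y,16)\,dy.
\]
Since $\Delta$, $Z$ and $y_0$ do not depend on $m$, (v) shows that $RD<0$ for all
large $n$.
\end{exam}

\section{Estimation of $\ln\sigma$ and the entropy}

When finite, the Shannon or R\'enyi entropy of $S$ has the form
$e(\sigma)=\ln\sigma+e(1)$, with $e(1)$ known. Let an estimator $\zeta$ of
$e(\sigma)$ incur the loss $L_0(\zeta-e(\sigma))$, where $L_0$ is bowl-shaped on the
real line. Assume that $L(t)=L_0(\ln t)$ meets the standing assumptions of Section 2.
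The usual estimator is $\zeta_0=\ln\delta_0+e(1)$, and we put
$\zeta_\varphi=\ln\delta_\varphi+e(1)$. Theorem 3.2 of \citet{K} treats convex $L_0$.
The same logarithmic transformation now gives the following.

\begin{thm}\label{entropy}
\begin{description}
\item[(i)] Assume (B1), (B2) and one of (C1), (C2), (C3). If
$z\mapsto EL_0(z+\ln R)$ is bowl-shaped and $\varphi$ satisfies (a) and (b), then
$\zeta_\varphi$ improves on $\zeta_0$.
\item[(ii)] In the normal and exponential models, $\zeta_0$ is inadmissible for every
distribution of $R$, and $\zeta_\varphi$ improves on it for every $\varphi$ as in
Theorem \ref{all}.
\end{description}
\end{thm}
\begin{proof}
As in Proposition 3.1 of \citet{K}, the loss of $\ln\delta+e(1)$ under $L_0$ equals
that of $\delta$ under $L$. Also $EL_0(z+\ln R)=\bar L(e^z)$. Apply
Theorems \ref{main} and \ref{all}.
\end{proof}

\begin{exam}[\textbf{the entropy under a bounded loss}]
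Let $L_0(u)=1-e^{-u^2}$. Both $L$ and $\psi$ are bounded. The risk $EL(cRV)$ is
continuous, is less than $1$, and tends to $1$ as $c\to0$ or $c\to\infty$, so $c_0$
exists. Hence Theorem \ref{entropy}(ii) applies to every normal or exponential
mixture, with no moment condition on $R$. For the families of
Example \ref{standard}, part (i) makes the whole class defined by (a) and (b)
available.
\end{exam}

We have not determined whether $\kappa=1$ is allowed in Theorem \ref{all} for all
normal mixtures, nor have we studied the admissibility of the improved estimators.

\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{Anderson}
Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric
convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6,
170--176.

\bibitem[Bajpai and Patra(2026)]{BP}
Bajpai, S. and Patra, L.K. (2026). Estimating ordered variance of two scale mixture
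of normal distributions. arXiv:2601.19868.

\bibitem[Brewster(1974)]{Brewster}
Brewster, J.F. (1974). Alternative estimators for the scale parameter of the
exponential distribution with unknown location. \emph{Ann. Statist.} 2, 553--557.

\bibitem[Brewster and Zidek(1974)]{BZ}
Brewster, J.F. and Zidek, J.V. (1974). Improving on equivariant estimators.
\emph{Ann. Statist.} 2, 21--38.

\bibitem[Brown(1968)]{Brown}
Brown, L.D. (1968). Inadmissibility of the usual estimators of scale parameters in
problems with unknown location and scale parameters. \emph{Ann. Math. Statist.} 39,
29--48.

\bibitem[Efron(1965)]{Efron}
Efron, B. (1965). Increasing properties of P\'olya frequency functions.
\emph{Ann. Math. Statist.} 36, 272--279.

\bibitem[Ibragimov(1956)]{Ibragimov}
Ibragimov, I.A. (1956). On the composition of unimodal distributions.
\emph{Theory Probab. Appl.} 1, 255--260.

\bibitem[Karlin(1968)]{Karlin}
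Karlin, S. (1968). \emph{Total Positivity}, Vol. I. Stanford University Press.

\bibitem[Kourouklis(2026)]{K}
Kourouklis, S. (2026). Brown's loss function and estimation of the scale parameter
and the entropy in scale mixture models with unknown location. arXiv:2610.13460.

\bibitem[Kubokawa(1994)]{Kubokawa}
Kubokawa, T. (1994). A unified approach to improving equivariant estimators.
\emph{Ann. Statist.} 22, 290--299.

\bibitem[Maruyama and Strawderman(2013)]{MS}
Maruyama, Y. and Strawderman, W.E. (2013). Improved robust Bayes estimators of the
error variance in linear models. \emph{J. Statist. Plann. Inference} 143,
1091--1097.

\bibitem[Mondal and Patra(2025)]{MP}
Mondal, S. and Patra, L.K. (2025). Estimating order scale parameters of two scale
mixture of exponential distributions. arXiv:2512.09305.

\bibitem[Patra et al.(2021)]{PKP}
Patra, L.K., Kumar, S. and Petropoulos, C. (2021). Improved estimators for functions
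of scale parameters in mixture models. \emph{J. Korean Statist. Soc.} 50, 918--943.

\bibitem[Petropoulos and Kourouklis(2005)]{PK}
Petropoulos, C. and Kourouklis, S. (2005). Estimation of a scale parameter in mixture
models with unknown location. \emph{J. Statist. Plann. Inference} 128, 191--218.

\bibitem[Quah and Strulovici(2012)]{QS}
Quah, J.K.-H. and Strulovici, B. (2012). Aggregating the single crossing property.
\emph{Econometrica} 80, 2333--2348.

\bibitem[Stein(1964)]{Stein}
Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal
distribution with unknown mean. \emph{Ann. Inst. Statist. Math.} 16, 155--160.

\end{thebibliography}
\end{document}
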